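# Subsampling Nodes with Optimal Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can an efficient algorithm come to the best $k$-node subsample of an $n$-node graph? Jain et al. (2025) measure a subsample by its depth-$L$ Tree Mover's Distance (TMD) from the original graph. They show that minimizing this distance is NP-hard and equivalent to maximizing the subsample's *tree norm*. We show that the two formulations differ sharply in approximability. The distance has a linear-time $L$-approximation, which is optimal under the Small-Set Expansion Hypothesis. For unit-norm features and odd $L$, the tree norm has a polynomial-time $O(n^{(L-1)/8+\varepsilon})$-approximation, and this exponent is optimal under the Dense versus Random hypothesis. The main ingredient is an $O(n^{1/8+\varepsilon})$-approximation, for every budget $k$, to the $k$-node subgraph of largest spectral radius. Its exponent is optimal under the same hypothesis.

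## 1 Introduction

Training a graph neural network (GNN) on small induced subgraphs saves storage and computation. Jain et al. (2025) bound the resulting increase in loss by the TMD between each graph and its subgraph. Because the best subgraph is NP-hard to find, they search a heuristic list of candidates, with no guarantee relative to the optimum. Two kinds of guarantee are natural:

- **What is lost.** When few nodes are removed, we want the TMD to be close to its minimum.
- **What is kept.** When most nodes are removed, every subsample may have nearly the same TMD. We then want the retained tree norm to be close to its maximum.

The objectives have the same optimizers, but approximating one need not approximate the other. This raises the question: *what are the best approximation ratios for node subsampling?*

### 1.1 Our Contributions

**Minimizing the TMD.** One ranking of the nodes, computed in linear time, is an $L$-approximation for all budgets and arbitrary features. No smaller constant is possible under the Small-Set Expansion Hypothesis.

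**Maximizing the tree norm.** For unit-norm features, such as one-hot labels, we prove that the optimal exponent is $(L-1)/8$ at every odd depth, assuming Dense versus Random. At even depths $L\ge4$ we determine it only to within an additive $1/2$.

**Technical approach.** We approximate the largest spectral radius of a $k$-node subgraph within $n^{1/8+\varepsilon}$. The analysis covers an optimal subgraph by sets that the algorithm enumerates. If none of these sets yields a good solution, every cover can be made cheaper, which is impossible.

### 1.2 Related Work

**TMD and subsampling.** Chuang and Jegelka (2022) introduced the TMD. We use the formula of Jain et al. (2025) for the distance to an induced subgraph.

**Edges touched by a set.** At $L=2$ with unit-norm features, the TMD counts deleted nodes and edges. Gandhi and Kortsarz (2015) obtain factor 2 and matching small-set-expansion hardness for problems of this kind. Section 3 extends this to longer walks.

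**Dense subgraphs.** In the same setting, maximizing the tree norm is Densest $k$-Subgraph. Bhaskara et al. (2010) approximate it within $n^{1/4+\varepsilon}$ by their log-density method. We borrow their two operations: intersecting a set with a neighborhood, and passing to the neighbors of a set. Their analysis can stop on finding a subgraph of large average degree. Our target is higher, because a star already has large spectral radius, and we must also recombine the sets that these operations produce.

We also use two-step neighborhoods as in Feige, Kortsarz and Peleg (2001). Lemma A.5 adapts the shrinking argument of Feige and Seltser (1997) through dependent random choice (Fox and Sudakov, 2011).

**Hypergraphs and sparse eigenvalues.** Chlamtáč et al. (2018) obtain exponent $0.698$ for dense subsets of 3-uniform hypergraphs. For three-node walks we obtain $1/4$. Chan et al. (2016) obtain exponent $1/3$ for sparse eigenvalues of positive semidefinite matrices. For adjacency matrices, we know of no published exponent below $1/4$.

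## 2 Notation and Background

**Notation.** The graph $G=(V,E,f)$ is simple and undirected, with $n$ nodes and adjacency matrix $A$. Let $W_\ell(S)$ count the $\ell$-edge walks in $G[S]$. Let $\lambda_k(G)$ be the largest spectral radius of a subgraph on at most $k$ nodes. For $U,U'\subseteq V$, let $e(U,U')$ count the adjacent pairs in $U\times U'$, and put
$$\operatorname{dens}(U,U')=\frac{e(U,U')}{\sqrt{|U||U'|}}.$$
This is the density of Kannan and Vinay (1999). Without size constraints, it can be maximized exactly in polynomial time (Charikar, 2000).

**Tree Mover's Distance.** Fix a depth $L\ge2$ and a positive weight function $w$. Set $\gamma_\ell=\prod_{i=1}^{\ell}w(L-i)$. For $0\le\ell<L$, give the walk $v_0\cdots v_\ell$ weight $\gamma_\ell\|f^{v_\ell}\|$. We need only the following description of the TMD.

**Theorem 2.1** (Jain et al., 2025, Theorem 4.3 and Lemma 4.5, restated). *The tree norm $\|G\|_{\rm TN}$ is the total weight of these walks, and*
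$$\mathrm{TMD}^L_w(G,G[S])=\|G\|_{\rm TN}-\|G[S]\|_{\rm TN}.$$

**Hardness assumptions.** Only our lower bounds use the following hypotheses.

**Hypothesis 2.2** (Small-Set Expansion; Raghavendra and Steurer, 2010). *For every $\eta>0$ there is a sufficiently small $\delta>0$ such that two cases are NP-hard to distinguish in a regular $N$-node graph. In the first, some set of $\delta N$ nodes has edge expansion at most $\eta$. In the second, every such set has edge expansion at least $1-\eta$.*

**Hypothesis 2.3** (Dense versus Random; Bhaskara et al., 2010; Chlamtáč et al., 2012). *Fix $0<\beta<\alpha<1$, and let $k=\lfloor\sqrt n\rfloor$. No polynomial-time algorithm distinguishes, with high probability, $G(n,n^{\alpha-1})$ from an adversarial graph containing a $k$-node subgraph of average degree at least $k^\beta$.*

## 3 Minimizing the TMD

By Theorem 2.1, the TMD is the weight of the walks that meet a deleted node. We rank nodes by the walks passing through them. With $\bar f_v=\|f^v\|$, define
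$$\operatorname{score}(v)=\sum_{\ell<L}\gamma_\ell\sum_{i=0}^{\ell}(A^i\mathbf 1)_v\,(A^{\ell-i}\bar f)_v .$$

**Theorem 3.1.** *Keeping the $k$ nodes of highest score minimizes the TMD within a factor $L$. Given $\bar f$, computing the scores takes $O(L|E|+L^2n)$ arithmetic operations.*

*Proof.* The total score of a deleted set counts each destroyed walk between one and $L$ times, and the algorithm minimizes this total. The scores require $2(L-1)$ matrix-vector products. ∎

**Theorem 3.2.** *Under Hypothesis 2.2, approximating the minimum TMD within $L-\varepsilon$ is NP-hard for every $\varepsilon>0$, even when all features equal 1.*

*Proof sketch.* A walk that meets a nonexpanding set tends to stay there for all $L$ positions. If all small sets expand, a walk rarely meets the deleted set twice, so nearly $L$ times as many walks are destroyed. The full proof is in Appendix A.1. ∎

## 4 Maximizing the Tree Norm

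In this section all features have norm 1, so $\|G[S]\|_{\rm TN}=\sum_{\ell<L}\gamma_\ell W_\ell(S)$. Full proofs are in Appendices A.2 and A.3.

**Theorem 4.1.** *Fix $L\ge3$ and $\varepsilon>0$. A deterministic polynomial-time algorithm, given $G$ and any $k$, maximizes $\|G[S]\|_{\rm TN}$ over $|S|\le k$ within a factor*
$$O\big(n^{(L-1)/8+\varepsilon}\big)\ \text{ for odd }L,\qquad O\big(n^{(L+3)/8+\varepsilon}\big)\ \text{ for even }L.$$

**Theorem 4.2.** *Under Hypothesis 2.3, for any $\varepsilon>0$, no polynomial-time algorithm approximates the maximum tree norm within $n^{(L-1)/8-\varepsilon}$, or $\lambda_k(G)$ within $n^{1/8-\varepsilon}$.*

The algorithm of Theorem 4.1 repeatedly extracts subgraphs of large spectral radius, using our main technical result.

**Theorem 4.3.** *For every $\varepsilon>0$, a deterministic polynomial-time algorithm, given $G$ and any $k$, maximizes $\operatorname{dens}(U,U')$ over $|U|,|U'|\le k$ within a factor $n^{1/8+\varepsilon}$. Consequently, one can find a subgraph on at most $k$ nodes with spectral radius $\Omega(\lambda_k(G)/n^{1/8+2\varepsilon})$.*

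### 4.1 Algorithm for the Spectral Radius

The algorithm uses a fixed finite collection of polynomial-time *operations*. Each takes $G$ and a bounded number of nodes, polynomially bounded integers, and previously constructed sets. It returns a set of nodes or edges. The operations are the constructions made in Appendix A.2:

- neighborhoods and Boolean combinations;
- selecting or ranking by counts of edges and common neighbors;
- the peeling procedures of Lemmas A.3 and A.4;
- unconstrained density maximization.

> **Algorithm 1: DensePair$(G,k,d)$**
> 1. Start a list with $V$ and $E$.
> 2. Repeat $d$ times: apply every operation to every possible input, and add the results to the list.
> 3. For each listed $U$ with $|U|\le k$ and each $j\le k$, pair $U$ with the $j$ nodes having the most neighbors in $U$.
> 4. Return the pair of largest density.

For fixed $d$, this takes polynomial time. We show that some $d=d(\varepsilon)$ suffices.

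*Proof sketch of Theorem 4.3.* Cover one side of an optimal pair by listed sets. Roughly, charge the cover its number of sets times their size to a power $\theta$. If the algorithm fails, intersecting big sets with neighborhoods lowers this cost.

A small set has two kinds of descendants. Its *hairs* are its intersections with neighborhoods, and its *shadow* is the set of centers of those neighborhoods. Recombining hairs of one set with the shadow of another gives a cheaper cover of the opposite side.

Nodes with similar neighborhoods can spoil this step. To compensate, we remember an edge through which each node was reached and use it to discard other edges at that node. Thus the cost can always be lowered by a fixed amount, a contradiction. ∎

## 5 Discussion

We determined the conditionally optimal approximation ratio for the TMD at every depth. For the tree norm, we determined the conditionally optimal exponent at every odd depth with unit-norm features. Even depths and features of widely varying norm remain open.

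Theorem 3.1 can replace a candidate search directly, and it brings the loss bound of Jain et al. within a factor $L$ of its best value. Algorithm 1 is of theoretical interest only, and our proof gives no explicit bound on $d(\varepsilon)$.

## A Omitted Proofs

### A.1 Proof of Theorem 3.2

Take a $D$-regular instance of Hypothesis 2.2, with random-walk matrix $\Pi$ and $z=\delta N\ge2$. Replace each node by $M$ copies and each edge by a complete bipartite graph. Set $k=(N-z)M$. By monotonicity, we may assume that exactly $zM$ nodes are deleted.

Let $h_\ell\le L\delta$ be the probability that a uniform $\ell$-edge walk meets the deleted set. The TMD equals $NM\sum_\ell\gamma_\ell(DM)^\ell h_\ell$. For a large constant $M$, dividing by $NM\gamma_{L-1}(DM)^{L-1}$ gives a value in $[h_{L-1},h_{L-1}+\eta\delta]$.

In the first case, deleting all copies of the nonexpanding set gives $h_{L-1}\le\delta(1+L\eta)$.

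In the second case, every $2z$-node set $U$ has $\mathbf 1_U^\top\Pi\mathbf 1_U\le6\eta z$, because a random half of $U$ retains each edge with probability at least $1/6$. Hence $\varphi^\top\Pi\varphi'\le6\eta z$ for all $\varphi,\varphi'$ in
$$\{\varphi\in[0,1]^N:\textstyle\sum_v\varphi_v=z\},$$
the convex hull of the indicators of $z$-node sets. This polytope is preserved by $\Pi$. It contains the vector recording what fraction of each node's copies is deleted. Any two positions of the walk are therefore both deleted with probability at most $6\eta\delta$. Inclusion-exclusion gives $h_{L-1}\ge\delta(L-3\eta L^2)$.

The ratio between the two cases tends to $L$ as $\eta\to0$. ∎

### A.2 Proof of Theorem 4.3

**Lemma A.1** (after Kannan and Vinay, 1999). *If all pairs with $|U|,|U'|\le k$ have density at most $D$, then $\lambda_k(G)\le(1+\ln k)D$.*

*Proof.* Put $H=1+\ln k$. If any $j$ entries of a nonnegative $k$-vector sum to at most $b\sqrt j$, its norm is at most $b\sqrt H$. Let $A_K$ be an optimal $k$-node adjacency matrix, with nonnegative unit top eigenvector $\varphi$. For every $U\subseteq K$,
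$$\langle A_K\varphi,\mathbf 1_U\rangle\le\|A_K\mathbf 1_U\|\le D\sqrt{H|U|}.$$
Applying the same fact again gives $\|A_K\varphi\|\le HD$. ∎

Conversely, $G[U\cup U']$ has spectral radius at least $\operatorname{dens}(U,U')$. Trimming each side in turn to at most $\lfloor k/2\rfloor$ nodes of highest degree loses a constant factor. So it suffices to prove the first assertion of the theorem.

#### A.2.1 Setup

Suppose the assertion fails for some $\varepsilon$. Small instances can be solved exactly, so for each $d$ there is an instance with $n\ge d$ on which Algorithm 1 fails. Consider this sequence of instances along a nonprincipal ultrafilter.

The *exponent* of a quantity is the limit of its base-$n$ logarithm. In counts, $n^z$ abbreviates $n^{z\pm o(1)}$. A set, or a family of sets, is *listed* if it is constructed within a number of rounds independent of $d$.

We work in the bipartite double cover of $G$. Let $\tau\ge1$ be the density returned. Then
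$$\operatorname{dens}(U,U')\le\tau\quad\text{whenever $U$ is listed and }|U|,|U'|\le k.\tag{1}$$
For listed $U$ of any size and $j\le k$, the $j$-th largest value $z_j$ of $|N(v)\cap U|$ satisfies
$$jz_j^2\le\tau^2|U|\max(1,|U|/k).\tag{2}$$
To see this, apply (1) to the top $j$ nodes and the $\min(k,|U|)$ nodes of $U$ receiving the most edges from them.

Let $(X,Y)$ be an optimal pair. Optimality gives $e(X',Y)\le e(X,Y)\sqrt{|X'|/|X|}$ for $X'\subseteq X$, and likewise for $Y$. Thus each node has at least half its side's average degree within the pair. Also, the nodes exceeding four times that average carry at most a quarter of the edges on each side. Discard their edges, and call the remaining edges of the pair *planted*.

We use the following exponents.

| Quantity | Exponent |
|---|---|
| $k$ and the sizes of $X,Y$ | $\kappa,\kappa_X,\kappa_Y$ |
| average degrees of $X,Y$ within the pair | $d_X,d_Y$ |
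| $\operatorname{dens}(X,Y)$ | $\lambda=(d_X+d_Y)/2$ |
| $\tau$ | $t$ |

Put $Q=\kappa_Y-d_X=\kappa_X-d_Y\ge0$ and $g=\lambda-t\ge1/8+\varepsilon$.

A *cherry* is an ordered pair of planted edges with a common center. Sets of nodes of $X$, of planted edges, and of cherries centered in $X$ are *large* if their exponents are $\kappa_X$, $\kappa_X+d_X$ and $\kappa_X+2d_X$, respectively. By Cauchy–Schwarz, a large edge set spans a large set of cherries. All definitions and lemmas below also apply with the sides exchanged.

We use three routine steps.

- **Bucketing.** A polynomially bounded positive integer statistic on a large set is constant, up to a factor 2, on a large subset.
- **Averaging.** If $n^{z+z'}$ objects lie in at most $n^z$ classes of size at most $n^{z'}$, then $n^z$ classes have size $n^{z'}$.
- **Selection.** If each of some nodes accepts at least $n^{z'}$ of $n^z$ labels, then $n^{z-z'}$ labels suffice to give each an acceptable one. This is greedy set cover.

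Let $P_0=(\kappa_X+\kappa_Y)/2-t=Q+g$. We distinguish two cases.

- **Case I:** $P_0\le1/4$. Set $k_X=|X|$ and $k_Y=|Y|$.
- **Case II:** $P_0>1/4$. Set $k_X=k_Y=k$.

Let $p=\tau/\sqrt{k_Xk_Y}$ have exponent $-P$. Define
$$\Delta=P-P_0\ge0,\qquad\theta=1-\frac1{8P}.$$
In Case I, $0<\theta\le1/2$. In Case II, $\theta>1/2$, $P=\kappa-t$ and $d_X,d_Y\ge\lambda-\Delta$. In both cases $Q=P-g-\Delta$, and
$$Q-\theta P\le-\varepsilon-\Delta,\qquad\theta(1-2P)\le\tfrac14,\qquad(2\theta-1)(1-P)\le\tfrac14.\tag{3}$$
The last two inequalities follow from AM–GM.

#### A.2.2 Consequences of failure

**Lemma A.2.** *The exponent of $pk_X$ is strictly below $d_Y$.*

*Proof.* In Case I it equals $d_Y-g$. In Case II it equals $t$, so suppose $d_Y\le t$. Then $d_X\ge t+2g$ and $\kappa_Y-\kappa_X\ge2g>1/4$.

If $\kappa\ge3/4$, every node of $X$ has degree above $\tau n/k$. By (2), $X$ lies among the $k$ nodes of highest degree. Maximize density with the first side restricted to these nodes and the second unrestricted. The result is listed and has density at least $n^\lambda$. Trimming its second side to $k$ nodes loses at most $\sqrt{n/k}$. By (1), $g\le1/8$, a contradiction.

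If $\kappa<3/4$, then $\kappa_X<1/2$. A node of degree at least $k$ would give $\kappa\le2t$ and hence $P_0\le\kappa_X/2<1/4$. So all degrees are below $k$, and by (1) they are at most $\tau^2$. For $x\in X$, the pair $(N(x),X)$ has at least $n^{2\lambda}$ edges. Now (1) gives $g\le\kappa_X/4<1/8$, again a contradiction. ∎

**Lemma A.3.** *Let $T$ be listed on the $Y$-side. Its edges split into listed sets of* light *and* heavy *edges, such that each $x$ has at most $p\max(|T|,k_Y)$ light edges and each $y\in T$ has at most $pk_X$ heavy edges.*

*Proof.* Start with the whole $X$-side and $T$. Repeatedly remove a node whose remaining degree meets its bound. Declare its remaining edges light if it is on the $X$-side, and heavy otherwise.

Suppose this stops at a nonempty pair $(U,T')$. If $|U|\ge k_X$, its first $k_X$ nodes send more than $pk_Xk_Y$ edges to some set of at most $k_Y$ nodes. If $|U|<k_X$ and $|T'|\ge k_Y$, the same holds for $U$. Otherwise $e(U,T')^2>p^2k_Xk_Y|U||T'|$. Each possibility violates (1). ∎

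By Lemma A.2, if each $y$ is given one listed set containing it, then deleting its heavy edges for that set leaves any large edge set large.

Apply Lemma A.3 to each entire side and delete all heavy edges from the graph. From now on, neighborhoods refer to the remaining graph. Inequalities (1) and (2) and Lemma A.3 still hold. Its maximum degree has exponent $\alpha\le1-P$, and a star gives $\min(\alpha,\kappa)\le2t$. Since $P\le\kappa-t$,
$$\alpha-t\le\begin{cases}(1-P)/2&\text{if }\alpha\le\kappa,\\1-2P&\text{if }\alpha>\kappa.\end{cases}\tag{4}$$

Put $\omega=2t+\max(0,\alpha-\kappa)$. In Case II, whenever $\alpha'\le\alpha$ and $\alpha'+c\le\omega$,
$$(1-\theta)c+\theta\alpha'\le(1-\theta)\omega+(2\theta-1)\alpha\le t+\tfrac18.\tag{5}$$
Indeed, the middle expression is $t+(2\theta-1)(\alpha-t)$ if $\alpha\le\kappa$, and $t+\theta(\alpha-t)-1/8$ otherwise. Now use (3) and (4).

**Lemma A.4.** *For listed $B$ with $|B|\le k$ and any node $x$, we can compute an order $\preceq^B_x$ on $N(x)$ such that, for every $y\in N(x)$,*
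$$\sum_{y'\succeq^B_x y}|B\cap N(y)\cap N(y')|\le n^\omega.$$

*Proof.* For listed $U\subseteq N(x)$, summing (2) gives $\sum_{v\in B}|N(v)\cap U|^2\le n^\omega|U|$. So some $y\in U$ has $\sum_{y'\in U}|B\cap N(y)\cap N(y')|\le n^\omega$. Starting from $N(x)$, repeatedly remove the node minimizing this sum. Every remaining set is listed, since it is determined by $B$, $x$ and the number of removals. ∎

**Lemma A.5.** *In Case I:*

(a) *A listed set containing $n^{d_X}$ nodes of $Y$ has more than $k_Y$ nodes.*

(b) *Let $S$ be listed with $|S|\le k$, let $x\in X$, and let $c>2t-\kappa_Y$. The number of cherries $(x;y,y')$ with $|S\cap N(y)\cap N(y')|\ge n^c$ has exponent below $2d_X$.*

*Proof.* (a) The set has at least $n^{2\lambda}$ edges to $X$ in the original graph. If it had at most $k_Y$ nodes, (1) would give $2g\le P\le1/4$.

(b) Call $y,y'$ *related* if they satisfy the inequality. Suppose that the planted neighbors of $x$ form $n^{2d_X}$ related pairs, and fix $\eta>0$. Among listed sets containing the second entries of $n^{2d_X}$ such pairs, choose $U'$ with exponent within $\eta$ of the infimum. Let $U$ consist of all nodes related to at least $n^{-2\eta}|U'|$ nodes of $U'$.

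Suppose $n^{2d_X}$ of the pairs ending in $U'$ start outside $U$. By Cauchy–Schwarz, there are $n^{3d_X}$ triples $(y_0,y,y')$ in which $(y_0,y')$ and $(y,y')$ are both such pairs. Some $y_0\notin U$ starts $n^{2d_X}$ triples. The nodes of $U'$ related to $y_0$ then contradict the choice of $U'$.

Hence both $U$ and $U'$ contain $n^{d_X}$ nodes of $Y$. By (a), (2) and Cauchy–Schwarz,
$$n^{c-2\eta}|U||U'|\le\sum_{v\in S}|N(v)\cap U|\,|N(v)\cap U'|\le n^{2t-\kappa_Y}|U||U'|.$$
This is false for small $\eta$. ∎

#### A.2.3 Improving a cover

**Definition A.6.** An *$X$-cover* consists of a large edge set $F$, an indexed family of listed edge sets called *cells*, and an assignment of each edge of $F$ to a cell containing it. The edges of $F$ with a given $X$-end and a given cell form a *bundle*. The *cost* is
$$m+(1-\theta)a+\theta\sigma,$$
where $m,a,\sigma$ are the exponents of the number of cells, the largest bundle and the largest cell.

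Let $\Phi_X$ be the infimum of the costs, and define $\Phi_Y$ symmetrically. Both are finite and nonnegative.

**Lemma A.7.** *We have $\Phi_Y\le\Phi_X-d_X+\xi_X$, where*
$$\xi_X=\begin{cases}Q-\theta P+\theta\alpha+(1-\theta)(2t-\kappa_Y)&\text{in Case I},\\t+1/8&\text{in Case II}.\end{cases}$$

*Proof.* Fix $0<\delta<\varepsilon$ and an $X$-cover of cost at most $\Phi_X+\delta$. By bucketing, which does not increase the cost, assume every bundle has size $n^a$. Put $s=\sigma-a$ and $m_0=m+a-d_X$. Then
$$m_0+\theta s\le\Phi_X+\delta-d_X.$$
Say that a $Y$-cover has *overhead* $\xi$ if its cost is at most $m_0+\theta s+\xi+O(\delta)$. It suffices to construct one with overhead $\xi_X$.

**Step 1: Pruning.** Let $B(x)$ consist of the $k$ nodes sharing the most neighbors with $x$, including $x$ itself. Put $M_x(y,y')=|B(x)\cap N(y)\cap N(y')|$. Let $\mu\ge0$ be the supremum of the $\nu$ for which the $F$-cherries with $M_x\ge n^\nu$ form a large set.

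By symmetry, a large set of $F$-cherries $(x;y_0,y)$ satisfies
$$y_0\preceq_x^{B(x)}y,\qquad M_x(y_0,y)\ge n^{\mu-\delta}.\tag{6}$$
For each cell, let $J$ consist of the edges $(x,y)$ for which (6) holds with at least $n^{a-o(1)}$ edges $(x,y_0)$ of the cell. Let $S(J)$ be the set of $X$-ends of $J$. By counting and Lemma A.4,
$$|S(J)|\le n^s,\qquad|J|\le n^{s+\alpha_1+\delta},\qquad\text{where }\alpha_1=\min(\alpha,\omega-\mu).$$

By averaging, the threshold $n^{a-o(1)}$ can be chosen so that a large set of nodes $x$ each have $n^{d_X-a}$ bundles whose set $J$ contains $n^{d_X}$ of the $F$-edges at $x$. Selection gives $n^{m_0}$ sets $J$, an assignment $x\mapsto J(x)$, and a large $F_1\subseteq F$ with $(x,y)\in J(x)$ for all $(x,y)\in F_1$.

**Step 2: The sets $S(J)$ are small.** Suppose $s$ is at least the exponent of $k_X$. For each selected $J$ and each $y\in Y$, form a cell from the edges at $y$ that are light for $S(J)$. Assign each light edge $(x,y)\in F_1$ to the cell $(J(x),y)$.

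This $X$-cover has $n^{m_0+\kappa_Y}$ cells of size at most $n^{s-P}$, and its bundles are single edges. Its cost is at most $\Phi_X+\delta+Q-\theta P<\Phi_X$, a contradiction. Thus $|S(J)|<k_X$.

**Step 3: Shadows.** Bucket $F_1$ by the degree of $y$ in $J(x)$, and let $C_0$ be the resulting exponent. The *shadow* $T(J)$ consists of all $y$ whose degree in $J$ lies in this bucket. Bucket again so that the shadows in use have size $n^u$, with either all or none exceeding $k_Y$. Then
$$u+C_0\le s+\alpha_1+\delta.\tag{7}$$

Suppose none exceeds $k_Y$. In Case I this contradicts Lemma A.5(a). In Case II, take as cells the sets $J$ restricted to their shadows. They form a $Y$-cover with overhead $(1-\theta)C_0+\theta(u+C_0-s)$. By (1), $u+2C_0-s\le2t$. Together with (7) and (5), this gives overhead $t+1/8$.

We may therefore assume $|T(J)|>k_Y$. In Case II, (1) then gives $C_0\le t$.

**Step 4: Hairs.** Put each $(x,y)\in F_1$ in the *group* $(J(x),y)$. A *hair system* consists of a large $F_2\subseteq F_1$ and a listed set $H(J,y)$ for each group meeting $F_2$. This set must lie among the $J$-neighbors of $y$ and contain the $X$-ends of the group's $F_2$-edges.

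Choose a system whose largest set has exponent $C\le C_0$ within $\delta$ of the infimum. Bucket so that each group has $n^b$ edges of $F_2$. There are then $n^{\kappa_X+d_X-b}$ groups.

Call an $F_2$-cherry $(x;y_1,y)$ *usable* if, with $S=S(J(x))$:

- $y_1\preceq_x^S y$;
- $M_x(y_1,y)\le n^{\mu+\delta}$;
- in Case I, $|S\cap N(y_1)\cap N(y)|\le n^{2t-\kappa_Y+\delta}$.

At least half the cherries meet the first condition. The violations of the others are not large, by the choice of $\mu$ and Lemma A.5(b). So the usable cherries form a large set.

By averaging and selection, $n^{\kappa_X-b}$ groups suffice to give a large set of nodes $x$ each a group $h(x)=(J(x),y_1)$ with $n^{d_X}$ usable cherries $(x;y_1,y)$. Let $F_3$ be the large set of these edges $(x,y)$.

The *forward edges* of a group $h=(J,y_1)$ are all edges $(x',y)$ with $x'\in H(h)$ and $y\succeq_{x'}^{S(J)}y_1$. Bucket $F_3$ so that $h(x)$ has $n^c$ forward edges at $y$. Let $R(h)$ contain all $y$ whose number of forward edges lies in this bucket. Bucket once more so that the sets $R(h)$ in use have size $n^r$.

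Every $y\in R(h)$ shares at least $n^c$ neighbors in $S(J)$ with $y_1$. Applying Lemma A.4 at each $x'\in H(h)$ gives
$$r+c-C\le\min(\alpha,\omega-c).\tag{8}$$

**Step 5: First recombination.** A node $y$ with $n^{d_Y}$ edges of $F_3$ lies in at least $n^{d_Y-b}$ shadows. Select $n^{m_0+b-d_Y}$ shadows, and assign each such $y$ one of them, $T(J'(y))$, that contains it.

For a selected group $h$ and a selected $J'$, form a cell from the forward edges of $h$ that are light for $T(J')$. Assign each light $(x,y)\in F_3$ to the cell $(h(x),J'(y))$.

There are $n^{m_0+Q}$ cells. Each has at most $n^{C+u-P}$ edges, and bundles at $Y$ have size at most $n^c$. By (7), this $Y$-cover has overhead
$$Q-\theta P+\theta\alpha_1+(1-\theta)c.\tag{9}$$
In Case I, usability gives $c\le2t-\kappa_Y+\delta$, which proves the lemma.

Assume Case II from now on. If $c\le\mu+\delta$, then (3), (5) and (9) finish the proof. So suppose $c>\mu+\delta$. For each $(x,y)\in F_3$, most forward edges of $h(x)$ at $y$ then start outside $B(x)$. By (2), each node outside $B(x)$ shares at most $n^\beta$ neighbors with $x$, where $\beta=(\omega+\alpha-\kappa)/2$. Summing over the $F_3$-neighbors of a node $x$ that has $n^{d_X}$ of them gives
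$$z:=C-c\ge d_X-\beta.\tag{10}$$
By (4),
$$\beta-t\le\begin{cases}(1-3P)/4&\text{if }\alpha\le\kappa,\\1-3P&\text{if }\alpha>\kappa.\end{cases}\tag{11}$$

If $P\ge1/2$, then $\alpha\le1-P\le\kappa$. Using $C\le t$ and $d_X\ge\lambda-\Delta$, we obtain
$$\alpha+c-\omega\le(\alpha-t)+(\beta-t)-g+\Delta\le\tfrac58-\tfrac54P+\Delta\le\Delta.$$
The term $-\Delta$ in (3) absorbs this excess, so (5) and (9) again finish the proof. It remains to treat $1/4<P<1/2$.

**Step 6: Second recombination.** Consider a cherry with edges $(x,y),(x',y)\in F_3$. Call it *good* if at least $n^{C-2\delta}$ edges from $H(J(x'),y)$ to $y$ are light for $R(h(x))$.

Suppose the other cherries formed a large set. For each $y$, fix the $x$ occurring in most of them. The corresponding edges $(x',y)$ form a large set, which stays large after deleting those heavy for $R(h(x))$. Restricting each $H(J(x'),y)$ to the ends of light edges would then give a hair system of exponent at most $C-2\delta$. This contradicts the choice of $C$. Hence the good cherries form a large set.

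Goodness depends on $x'$ only through $J(x')$. By averaging, a large set of nodes $y$ each have $n^{d_Y-b}$ sets $J'$ that are good for $n^{d_Y}$ choices of $x$. Select $J'(y)$ among these, using $n^{m_0+b-d_Y}$ sets in total.

The cell $(h,J')$ now consists of the forward edges of $h$ ending at nodes $y\in R(h)$ that have at least $n^{C-2\delta}$ edges to $S(J')$ light for $R(h)$. By Lemma A.3, there are at most $n^{s+\max(r,\kappa)-P-C+2\delta}$ such nodes. Each receives $n^c$ forward edges.

Assign $(x,y)$ to $(h(x),J'(y))$ whenever $J'(y)$ is good for $x$. This gives a $Y$-cover with $n^{m_0+Q}$ cells and overhead
$$\xi=Q+c+\theta\big(\max(r,\kappa)-P-C\big).$$
If $r\ge\kappa$, then $\xi\le t+1/8$ by (3), (5) and (8).

Otherwise $\xi=Q+(1-\theta)c+\theta(t-z)$. Use $c\le t-z$, inequality (10), $Q=P-g-\Delta$ and $d_X\ge\lambda-\Delta$ to get
$$\xi-t\le P-2g+(\beta-t).$$
By (11), this is at most $P/4\le1/8$ if $\alpha\le\kappa$. If $\alpha>\kappa$, it is at most $3/4-2P$, which suffices for $P\ge5/16$.

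Finally, let $\alpha>\kappa$ and $P<5/16$. Applying (1) to $(H(h),R(h))$ gives $r+2c\le2t+C$. Also $r\ge d_X$, since $R(h(x))$ contains the $F_3$-neighbors of $x$. Thus $c\le2t-d_X+z$. Substituting this and using (10) and (11),
$$\xi-t\le P-(1+\theta)g+(2\theta-1)(1-3P)\le\frac18-\frac{(5-16P)(3-8P)}{64P}\le\frac18.$$
Letting $\delta\to0$ proves the lemma. ∎

*Proof of Theorem 4.3.* Adding Lemma A.7 to its mirror image gives $2\lambda\le\xi_X+\xi_Y$. In Case II, this says $g\le1/8$. In Case I, it simplifies to $2g\le\theta(\alpha-t)$, whose right side is at most $1/4$ by (3), (4) and $\theta\le1/2$. Both contradict $g\ge1/8+\varepsilon$. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

We use the inequality of Blakley and Roy (1965). For an entrywise nonnegative symmetric matrix $Z$ and a nonnegative unit vector $\varphi$, it states that $\varphi^\top Z^\ell\varphi\ge(\varphi^\top Z\varphi)^\ell$.

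*Proof of Theorem 4.1.* Let $\ell=L-1$. Put $\varrho=n^{\ell/8}$ for even $\ell$, and $\varrho=n^{\ell/8+1/2}$ for odd $\ell$. Since $W_j\le W_{j+1}$ for $j\ge1$, we have $\|G[S]\|_{\rm TN}=|S|+\Theta(W_\ell(S))$. It therefore suffices to approximate the maximum of $W_\ell$ within $\varrho n^{O(\varepsilon)}$ and pad the answer to $k$ nodes.

We solve $k<2L$ by exhaustive search. Otherwise, a solution with $O(k)$ nodes suffices. Deleting the least-used node of a $j$-node set retains at least a $1-L/j$ fraction of its walks, so trimming to $k$ nodes loses a constant factor.

A pair of density $D$ with $|U|\ge|U'|$ supports at least $|U|D^\ell$ walks for even $\ell$. This follows by applying Blakley–Roy to $ZZ^\top$, where $Z$ is its biadjacency matrix. For odd $\ell$, apply the inequality to its bipartite adjacency matrix and the vector $(\mathbf 1_U/\sqrt{2|U|},\mathbf 1_{U'}/\sqrt{2|U'|})$. This gives at least $\sqrt{|U||U'|}\,D^\ell\ge|U|D^\ell/\sqrt n$ walks.

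Repeatedly run Theorem 4.3, add the resulting nodes to a set $R$, and delete the pair's edges. Stop when the sizes of the larger sides sum to at least $k$, or when no edges remain. Then $|R|\le4k$. Let $\mu$ be $\lambda_k$ of the remaining graph. The pairs are edge-disjoint, so Lemma A.1 gives
$$W_\ell(R)\ge\Omega\!\left(\frac{k\mu^\ell}{\varrho n^{O(\varepsilon)}}\right).$$

Let $K$ be optimal. We are done unless $W_\ell(K)>k(2\mu)^\ell$. In that case write $A_K=A_0+A_1$, where $A_0$ holds the deleted edges and $\|A_1\|\le\mu$. Necessarily $\|A_0\|>\mu$, so
$$W_\ell(K)\le k(2\|A_0\|)^\ell\le2^\ell k\,W_\ell(R).$$
This suffices unless $k>\varrho$, which requires $\ell\in\{2,3,4,6\}$.

For these cases, partition $V$ into $\lceil n/k\rceil$ blocks of size at most $k$. If $\ell=3$, the best union of four blocks loses a factor $O((n/k)^4)=O(\varrho)$.

If $\ell=2j$, then
$$W_\ell(K)\le2k\mu^\ell+2\|(A_K^j-A_1^j)\mathbf 1\|^2.$$
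So at least a quarter of the optimal walks use a deleted edge in each half. Each of these has at least three positions in $R$, which settles $\ell=2$.

For $\ell=4,6$, try all choices of three positions in $R$, and all choices of blocks for $\ell-3$ other positions. For the last position, take the $k$ nodes completing the most walks. They do at least as well as $K$. The loss is $O((n/k)^{\ell-3})$, which is $O(n^{\ell/8})$ because $k>n^{\ell/8}$. Return the best set found. ∎

*Proof of Theorem 4.2.* Take $\alpha=3/4$ and $\beta=3/4-\eta$ in Hypothesis 2.3. In $G(n,n^{-1/4})$, Chernoff and union bounds show that, with high probability, all $U,U'$ satisfy
$$e(U,U')=O\big(n^{-1/4}|U||U'|+(|U|+|U'|)\log n\big).$$
By Lemma A.1, $\lambda_k\le n^{1/4+o(1)}$. Every $k$-node subgraph therefore has tree norm at most $kn^{(L-1)/4+o(1)}$.

In the other case, some $k$-node subgraph has average degree $\Omega(n^{3/8-\eta/2})$. Its spectral radius is at least this large. By Blakley–Roy, its tree norm is $\Omega(kn^{(L-1)(3/8-\eta/2)})$. For small $\eta$, either claimed approximation would distinguish the two cases. ∎
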